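# Extension Complexity of the Cube with Polynomially and Exponentially Many Forbidden Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of linear extended formulations for the convex hull of the binary $n$-cube with at most $k$ vertices deleted. The known worst-case bounds are $k^{1/2-o(1)}$ and $O(nk)$. We show that the correct exponent of $k$ depends on the regime. For $k\le n^{(\log n)^{1/60}}$, and in particular for polynomial $k$, some deleted sets require $k\,n^{-o(1)}$ inequalities. The same construction gives, for each fixed $r\ge2$, graphs with $n$ vertices and stability number $r$ whose stable set polytopes have extension complexity $n^{r-o(1)}$. For $k\ge 2^{\alpha n}$, with $\alpha>0$ fixed and $n$ large, every deleted set admits a formulation of size $k^{1-c(\alpha)}$, where $c(\alpha)>0$. The range between these regimes remains open.

## 1 Introduction

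Algorithms for binary optimization frequently maintain a list of points that must not be returned again. The strongest linear model of this requirement is the convex hull of the remaining vertices of the cube. For a list of $k$ points in dimension $n$, this hull can be described with $O(nk)$ inequalities if auxiliary variables are allowed [2]. That formulation pays separately for each entry of the list, and one would like to know whether the cost can be shared.

Angulo [1] shows that polynomially many forbidden vertices can force $k^{1/2-o(1)}$ inequalities, and proposes closing the gap to $O(nk)$. His lower bound comes from the counting argument of Rothvoß [17]. Counting stops at the square root, because a formulation with $R$ inequalities has about $R^2$ coefficients. There is also some evidence that the square root could be the truth. Hrubeš and Talebanfard [10] show that every subset of the cube is the set of binary points of a polytope of extension complexity $O(2^{n/2})$. For the convex hull itself they obtain $O(2^n/n)$, and they ask whether $O(2^{cn})$ is possible with $c<1$.

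Sparse polytopes are the natural test cases for polynomial $k$, since any convex hull of binary vectors of weight $r$ appears as a face after $O(n^r)$ deletions. For $r=2$, the bounds in [3, 6] are $\Omega(n\log n)$ and $O(n^2/\log n)$. For stable sets of size at most $r$, no bound of the form $f(r)n^{O(1)}$ holds [8]. General polytopes of low dimension can have extension complexity nearly equal to their number of vertices [14], but those examples give no control on the number of deleted cube vertices.

### 1.1 Notation and definitions

Let $[n]:=\{1,\dots,n\}$, let $\mathbf 1[\cdot]$ denote an indicator, and let $\log$ have base two. The extension complexity $\operatorname{xc}(P)$ is the least number of facets of a polytope that projects onto $P$. As in [1], for $1\le k<2^n$ put
$$P_n(X):=\operatorname{conv}(\{0,1\}^n\setminus X),\qquad \operatorname{XC}(n,k):=\max\{\operatorname{xc}(P_n(X)):|X|\le k\}.$$

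Let $\mathcal L$ be a family of functions that are nonnegative on a finite set $A$. We write $\operatorname{rk}_+(A,\mathcal L)$ for the least number of nonnegative functions on $A$, called *generators*, whose nonnegative combinations include every member of $\mathcal L$. This quantity is subadditive under coverings of $A$ and under coverings of $\mathcal L$.

**Theorem 1** ([20])**.** *Let $A\subseteq\mathbb R^n$ be finite and let $\mathcal L$ consist of affine functions that are nonnegative on $A$. Then $\operatorname{rk}_+(A,\mathcal L)\le \operatorname{xc}(\operatorname{conv}A)+1$. If every facet of $\operatorname{conv}A$ is defined by a member of $\mathcal L$, then $\operatorname{xc}(\operatorname{conv}A)\le\operatorname{rk}_+(A,\mathcal L)$.*

### 1.2 Contributions and organization

Table 1 compares our two main results with the earlier bounds.

1. **Polynomial $k$:** We prove $\operatorname{XC}(n,k)\ge k\,n^{-o(1)}$ uniformly for $k\le n^{(\log n)^{1/60}}$ (Theorem 7). Hence the exponent of $k$ in $O(nk)$ cannot be lowered, even at the price of an arbitrary polynomial in $n$. The proof also shows that listing all stable sets is an essentially optimal formulation for some graphs of fixed stability number (Theorem 6).

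2. **Exponential $k$:** For fixed $\alpha>0$ and large $n$, we prove $\operatorname{XC}(n,k)\le k^{1-c(\alpha)}$ whenever $k\ge2^{\alpha n}$ (Theorem 14). One step of the proof is a bound $O(2^{(1-c_0)n})$ for all 0/1 polytopes, as asked for in [10]. The constants $c_0$ and $c(\alpha)$ are positive but very small.

Table 1: Bounds on $\operatorname{XC}(n,k)$ for large $n$.

| Regime for $k$ | Earlier bounds | This paper |
|---|---|---|
| Polynomial | between $k^{1/2-o(1)}$ and $O(nk)$ | at least $k\,n^{-o(1)}$ |
| $k\ge2^{\alpha n}$, $\alpha>0$ fixed | between $k^{1/2-o(1)}$ and $O(\min\{nk,2^n/n\})$ | at most $k^{1-c(\alpha)}$ |

Section 2 contains the lower bound and Section 3 the upper bound. The two sections are independent and use separate notation. Section 4 lists open questions.

## 2 Polynomially many forbidden vertices

We construct a random graph consisting of $r$ cliques of size $m$ with some edges between them. We then show that each term in a nonnegative factorization of its clique inequalities helps only a few of the stable sets of size $r$.

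### 2.1 The construction

Fix integers $r\ge2$ and $b\ge40r^2$, and a prime $q$ with $256r^2b^4\le q\le512r^2b^4$. Put $N:=r(r-1)q^2$. Let $D\ge2^{C_0N}$ be an integer, where $C_0$ is a sufficiently large absolute constant, and set
$$M:=D^b,\quad m:=M^{qb},\quad d:=8rqb,\quad \eta:=D^{-1/8},\quad \Gamma:=2\cdot3^ND^{dr}M^{3qr}.$$
Since $D^{dr}=m^{8r^2/b}$, $M^{3qr}=m^{3r/b}$ and $rqb^2\le N$, we have
$$D\le\Gamma\le m^{10r^2/b}\le m^{1/4},\qquad r\log m\le(\log D)^2.\tag{1}$$

Call the elements of $[r]$ *parties*. For each pair $i<j$, take a separate copy of the plane $\mathbb F_q^2$. Its $q^2$ points and $q^2$ nonvertical lines are *items*. The points are *home* items of $i$ and *away* items of $j$. The lines are home items of $j$ and away items of $i$. Let $V$ be the set of all $N$ items, $V_i$ the set of items of party $i$, and $H_i\subseteq V_i$ its home items. The sets $H_i$ partition $V$.

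A *bundle* of party $i$ is a subset of $V_i$ with at most $3q$ items in each plane, of the following form:

- in each plane shared with some $j>i$, it consists of one nonvertical line and all its points;
- in each plane shared with some $j<i$, it consists of a set of points and all nonvertical lines that miss this set.

Every bundle contains an away item, since $q^2>3q$. This system is a variant of a construction of Balodis, Ben-David, Göös, Jain and Kothari [4].

**Lemma 2.** *Bundles of different parties intersect. If $F$ is a set of at most $q^{3/2}/2$ away items of party $i$, then some bundle of $i$ avoids $F$.*

*Proof.* Let $i<j$. The line chosen by $i$ either contains a point chosen by $j$ or is itself chosen by $j$.

For the second statement, treat each plane separately. If $j>i$, choose a line outside $F$. If $j<i$, there are two vertical lines containing at most $\sqrt q$ points of $F$ each. Choose their points outside $F$, at most $2q$ in all. A nonvertical line missing these points meets both vertical lines in $F$, so there are at most $q$ such lines. □

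A *label* of party $i$ is a tuple $(R_e)_{e\in V_i}$ of subsets of $[M]$. In a *random label*, each element belongs to $R_e$ independently with probability $\theta_e$. Here $\theta_e:=1/D$ for the party's home items and $\theta_e:=D/M$ for its away items. Labels $R,R'$ of different parties *conflict* if $R_e\cap R'_e\ne\emptyset$ for some common item $e$.

A *probe* is a point $p\in[M]^V$, and $\mu$ denotes the uniform measure on probes. A label *accepts* $p$ if $\{e:p_e\in R_e\}$ contains a bundle of its party. By Lemma 2, labels of different parties that accept the same probe conflict.

Draw $m$ independent random labels for each party. They are the vertices of a graph $G$, in which two labels are adjacent if they belong to the same party or conflict. Let $A\subseteq[m]^r$ be the set of stable sets of size $r$. The labels accepting a probe form a clique. Thus
$$S(x,p):=1-\sum_{i=1}^r\mathbf 1[x_i\text{ accepts }p]\in\{0,1\}\qquad(x\in A)$$
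is a matrix of slacks of clique inequalities.

### 2.2 A test function

Let $x$ consist of one label for each party, possibly with conflicts. For an item $e$, put $\chi_e:=D\cdot\mathbf 1[p_e\in R_e]$, where $R$ is the label of the home party of $e$. Put $\chi_T:=\prod_{e\in T}\chi_e$, and define
$$\psi_i:=\sum_{I\subseteq H_i,\ |I|\le d}\ \prod_{e\in I}(\chi_e-1)=\sum_{T\subseteq H_i,\ |T|\le d}c_T\chi_T,\qquad \bar\psi_i:=\sum_T|c_T|\chi_T,$$
where the coefficients $c_T$ come from expanding the products. Thus $\psi_i$ is a low-degree truncation of $\chi_{H_i}$, and $\sum_T|c_T|\le3^{|H_i|}$. With $\psi:=\prod_i\psi_i$ and $\bar\psi:=\prod_i\bar\psi_i$, let
$$\Phi(x,p):=\psi-2\eta\bar\psi-\Gamma\cdot\mathbf 1[\text{some label in }x\text{ accepts }p].$$
Since $|\psi|\le\bar\psi\le3^ND^{dr}$, we have $-2\Gamma\le\Phi\le\Gamma$.

We need Janson's inequality.

**Theorem 3** ([12, Theorem 2.14])**.** *Consider a random set whose elements are chosen independently, and a finite family of nonempty sets, with repetitions allowed. Let $Z$ count the members contained in the random set. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members including the diagonal, of the probability that both are contained. Then*
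$$\Pr[Z\le(1-\eta)\mathbb EZ]\le\exp\big(-\eta^2(\mathbb EZ)^2/(2\bar\Delta)\big).$$

The next proof uses a weighted form of the decomposition into dense pieces from [9, 13].

**Lemma 4.** *Fix a party $i$, arbitrary labels for the other parties, and a set $B$ of probes with $\mu(B)\ge m^{-2r}$. If the label of $i$ is random, then with probability at least $1-m^{-6r}$ the average of $\Phi(x,\cdot)$ over $B$ is at most $0.02$.*

*Proof.* Put $\kappa:=D^{-1/2}$. Split $B$ into at most $2^N$ classes according to the values of $\chi_e$ for $e\notin H_i$. In each class, remove *pieces* as follows, for as long as the remaining set $B'$ has $\mu(B')\ge m^{-4r}$. Choose an inclusion-maximal $I\subseteq V_i$ for which some $a\in[M]^I$ satisfies
$$\mu\{p\in B':p_I=a\}\ge\mu(B')\prod_{e\in I}\kappa\theta_e,$$
and remove $\{p\in B':p_I=a\}$. The pieces do not depend on the label of $i$. They cover all but a fraction $2^Nm^{-2r}\le1/(100\Gamma)$ of $B$.

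Consider one piece. Its measure is at most $M^{-|I|}$, so $\prod_{e\in I}(\kappa\theta_eM)\le m^{4r}$. A home item contributes at least $M^{1/2}$ to this product, and an away item contributes $D^{1/2}$. Hence
$$|I\cap H_i|\le d,\qquad |I\setminus H_i|\le8rqb^2\le q^{3/2}/2.\tag{2}$$
By maximality of $I$, a uniformly random probe $p$ from the piece satisfies
$$\Pr[p_{I'}=a']\le\prod_{e\in I'}\kappa\theta_e\qquad\text{for all }I'\subseteq V_i\setminus I\text{ and all }a'.\tag{3}$$

Let $R$ be the random label of $i$. For $T\subseteq V_i\setminus I$, let $f_T$ be the fraction of the piece on which $p_e\in R_e$ for all $e\in T$, divided by $\prod_{e\in T}\theta_e$. Thus $\mathbb Ef_T=1$. Call the piece *typical* if $|f_T-1|\le\eta$ for all such $T$.

For nonempty $T$, (3) bounds the ratio $\bar\Delta/(\mathbb EZ)^2$ in Theorem 3 by $(1+\kappa)^N-1\le2N\kappa$. Therefore $\Pr[f_T<1-\eta]\le\exp(-D^{1/4}/(4N))$.

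For the upper tail, let $s:=\lfloor D^{1/4}\rfloor$ and draw $p^1,\dots,p^s$ independently from the piece. Then
$$\mathbb Ef_T^s=\mathbb E\prod_{j=1}^s\ \prod_{e\in T:\ p^j_e\in\{p^1_e,\dots,p^{j-1}_e\}}\theta_e^{-1}.$$
Given the earlier probes, the $j$th factor has expectation at most $\sum_{I'\subseteq T}(s\kappa)^{|I'|}\le(1+s\kappa)^N$, by (3). So $\mathbb Ef_T^s\le \exp(N)$, and $\Pr[f_T>1+\eta]\le \exp(N)(1+\eta)^{-s}$.

Summing over $T$, a piece is atypical with probability at most $\exp(-D^{1/9})$. By Markov's inequality and (1), with probability at least $1-m^{-6r}$ the atypical pieces cover at most a fraction $1/(100\Gamma)$ of $B$. Since $\Phi\le\Gamma$, it now suffices to show that $\Phi$ has nonpositive average on each typical piece.

Write $\langle\cdot\rangle$ for the average over such a piece. The functions $\chi_e$ with $e\in I\cap H_i$ are constant on it. For $T\subseteq H_i$ we have $\langle\chi_T\rangle=f_{T\setminus I}\,\chi_{T\cap I}$. Substituting $\chi_e=1$ for $e\notin I$ in the definition of $\psi_i$, and using $|I\cap H_i|\le d$, gives $\sum_Tc_T\chi_{T\cap I}=\chi_{I\cap H_i}$. Hence
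$$|\langle\psi_i\rangle|\le2\eta\langle\bar\psi_i\rangle+\chi_{I\cap H_i}.$$

The last term is at most $D^d$. If it is nonzero, then $p_e\in R_e$ throughout the piece for every home item $e\in I$. By (2) and Lemma 2, some bundle $W$ avoids the away items in $I$. Typicality for $T=W\setminus I$ then shows that $R$ accepts at least a fraction $M^{-3qr}/2$ of the piece. In either case,
$$|\langle\psi_i\rangle|\le2\eta\langle\bar\psi_i\rangle+2D^dM^{3qr}\big\langle\mathbf 1[R\text{ accepts }p]\big\rangle.$$
The functions $\psi_j,\bar\psi_j$ with $j\ne i$ are constant on the piece. Multiplying by $\prod_{j\ne i}\bar\psi_j\le3^ND^{d(r-1)}$ gives $\langle\Phi\rangle\le0$. □

A factorization is chosen after the graph, so we need a statement that holds for all $B$ at once. Call $x\in[m]^r$ *exceptional for $B$* if the average of $\Phi(x,\cdot)$ over $B$ exceeds $0.1$.

**Lemma 5.** *With probability at least $1-1/m$ over the drawn labels, every $B$ with $\mu(B)\ge m^{-2r}$ has at most $\Gamma^{3r}$ exceptional tuples.*

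*Proof.* Put $K:=\Gamma^3$. By Hoeffding's inequality there is $s=O(\Gamma^2r\log m)$ with the following property. For any $B$ and any fixed tuple of labels, the average of $\Phi$ over $s$ random probes from $B$ is within $0.04$ of its average over $B$, except with probability $m^{-6r}$. By (1), $Ns\le K$, so there are at most $m^K$ lists of $s$ probes.

A list *flags* a tuple of labels if the average of $\Phi$ over the list exceeds $0.06$. A list is *$i$-selective* if, for every choice of drawn labels of the other parties, the tuple completed by a fresh random label of $i$ is flagged with probability at most $m^{-2r}$.

Being $i$-selective does not depend on the drawn labels of $i$. Condition on all other drawn labels. The probability that some $i$-selective list flags $K$ tuples in $[m]^r$ with distinct $i$th entries is at most $m^Km^{rK}m^{-2rK}\le m^{-K}$. Thus, with probability at least $1-1/m$, this happens for no $i$. Fix such an outcome.

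Given $B$, draw a random list from $B$. It fails to flag some exceptional tuple with probability at most $m^{-5r}$. By Lemma 4, a tuple completed by a fresh label is flagged with probability at most $2m^{-6r}$, taken over the list and the label. By Markov's inequality, the list fails to be $i$-selective for some $i$ with probability at most $2rm^{r-1}m^{-4r}$.

Hence some list is selective for every party and flags all exceptional tuples. These tuples therefore take fewer than $K$ values in each coordinate. □

### 2.3 The lower bounds

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $b\ge40r^2$ and $m$ be integers with $\log m\ge Cr^8b^{14}$. Then there is a graph, whose vertices are partitioned into $r$ cliques of size at most $m$, such that the convex hull $Q$ of the incidence vectors of its stable sets of size $r$ satisfies*
$$\operatorname{xc}(Q)\ge m^{r-40r^3/b}.$$
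*In particular, for fixed $r\ge2$, the largest extension complexity of the stable set polytope of a graph with $n$ vertices and stability number $r$ is $n^{r-o(1)}$.*

*Proof.* First let $m=D^{qb^2}$ be as in Section 2.1. A tuple of random labels has no conflict with probability $(1-1/M)^{MN}\ge4^{-N}$. So $|A|\ge4^{-N}m^r/2$ with probability at least $4^{-N}/2>2/m$. By Chernoff's inequality, all sets in all drawn labels have size $(1\pm\eta)\theta_eM$, except with probability $1/m$. Fix labels with these two properties and the property in Lemma 5.

Let $x\in A$. The coordinates of a uniform probe are independent, and $|\int\chi_e\,d\mu-1|\le\eta$. Hence
$$\Big|\int\psi\,d\mu-1\Big|\le(1+\eta)^N-1,\qquad\int\bar\psi\,d\mu\le2\cdot3^N.$$
If $S(x,p)=0$, then for some item $e$ the coordinate $p_e$ lies in the set held by the away party of $e$. This event has measure at most $2D/M$, and it forces $\chi_e=0$ because $x$ has no conflict. Therefore $\int(1-S)\bar\psi\,d\mu\le4N3^ND/M$. As $D\ge2^{C_0N}$, these estimates give $\int S\Phi\,d\mu\ge0.6$. Thus
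$$\sum_{x\in A}\int S(x,p)\big(\Phi(x,p)-0.1\big)\,d\mu\ge|A|/2.\tag{4}$$

We finish by hyperplane separation, as in [18]. Suppose that $S=\sum_{h=1}^Rf_h(x)g_h(p)$ with nonnegative factors. Since $S\le1$, we may scale them so that $f_h,g_h\le1$. For every set $B$ of probes,
$$\sum_{x\in A}f_h(x)\int_B(\Phi-0.1)\,d\mu\le\Gamma^{3r+1}.$$
Indeed, if $\mu(B)\ge m^{-2r}$, only exceptional tuples contribute positively. Otherwise the sum is at most $\Gamma m^{-r}$.

Each $g_h$ is an average of indicators of its level sets. So (4) gives
$$R\ge4^{-N-1}m^r\Gamma^{-3r-1}\ge4m^r\Gamma^{-4r}.$$
By Theorem 1 and (1), $\operatorname{xc}(Q)\ge2m^{r-40r^3/b}$.

For general $m$, take $D:=\lfloor m^{1/(qb^2)}\rfloor$. Since $Nqb^2=O(r^8b^{14})$, we have $D\ge2^{C_0N}$ for suitable $C$. Replacing $m$ by $D^{qb^2}$ loses a factor of at most $(1+1/D)^{rqb^2}\le2$.

For the last statement, take $m=\lfloor n/r\rfloor$, let $b$ grow slowly, and pad the graph with vertices adjacent to all others. Then $Q$ is a face of the stable set polytope. That polytope has $O(n^r)$ vertices for every graph of stability number $r$, which gives the matching upper bound. □

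**Theorem 7.** *Uniformly for $1\le k\le n^{(\log n)^{1/60}}$, as $n\to\infty$,*
$$\operatorname{XC}(n,k)\ge k\,n^{-o(1)}.$$

*Proof.* For $k\le n$, the cube itself suffices. Otherwise put
$$r:=\lceil\log k/\log n\rceil+1,\qquad m:=\lfloor k^{1/r}/e\rfloor,\qquad b:=\lfloor(\log n)^{1/17}\rfloor.$$
Then $n^{1/3}\le k^{1/r}\le n^{1-1/r}$, and so $rm\le n$ for large $n$. Also $r^8b^{14}=o(\log n)$ and $r^3/b\to0$, so Theorem 6 applies.

Place its polytope $Q$ in the first $rm$ coordinates. Let $X$ consist of the binary vectors of weight at most $r$ supported there, except for the vertices of $Q$. Then $|X|\le\sum_{j\le r}\binom{rm}{j}\le(em)^r\le k$.

Setting the other coordinates to zero and then minimizing $\sum_jx_j$ exhibits $Q$ as a face of $P_n(X)$. Hence
$$\operatorname{xc}(P_n(X))\ge m^{r-o(1)}\ge k(2e)^{-r}n^{-o(1)}=k\,n^{-o(1)}.\qquad\square$$

## 3 Exponentially many forbidden vertices

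In this section $A:=\{0,1\}^n\setminus X$. The family $\mathcal F$ contains, for each facet of $P_n(X)$, one affine function that defines it and is nonnegative on $A$. A facet is determined by at most $n$ of its vertices, so $|\mathcal F|\le2^{n^2}$. We take $n$ large, and $\lesssim$ hides factors polynomial in $n$.

When the coordinates are split as $x=(u,v)$, a product set $U\times Z$ has *rows* $\{u\}\times Z$ and *columns* $U\times\{v\}$. An affine function that is nonnegative on all of $U\times Z$ is generated there by the indicators of rows and columns. To see this, write it as $f(u)+g(v)$ with $\min_Zg=0$.

### 3.1 Four lemmas

The first lemma is two-level hashing [7].

**Lemma 8.** *Let $|\Omega|\le2^n$ and $s\ge1$. Let $\mathcal Y$ be a family of at most $2^{n^2}$ subsets of $\Omega$, each of size at most $s$. There are $\lesssim s$ subsets of $\Omega$, called buckets, such that each element lies in $O(n^2)$ buckets and the following holds. For each $Y\in\mathcal Y$, some of the buckets partition $\Omega$ and contain at most one element of $Y$ each.*

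*Proof.* We may assume that $s\le2^n$ is an integer. Put $p:=n^2+n+1$. Under a random map $\Omega\to[s]$, a given fiber contains more than $p$ elements of a given $Y$ with probability at most $1/(p+1)!\le2^{-p}$. Fix a map for which this never happens.

A random map $\Omega\to[p^2]$ is injective on a given set of size at most $p$ with probability at least $1/2$. So there are $p$ such maps with the property that each intersection of a fiber with a member of $\mathcal Y$ is mapped injectively by one of them. Take as buckets the intersections of a fiber of the first map with a fiber of one of these $p$ maps. □

The next lemma builds on the neighborhood inequalities of [10].

**Lemma 9.** *Let $s\ge1$. Suppose that each $\ell\in\mathcal L\subseteq\mathcal F$ takes negative values in at most $s$ rows of $U\times Z$. Then $\operatorname{rk}_+(A\cap(U\times Z),\mathcal L)\lesssim|U|+s|Z|$.*

*Proof.* Apply Lemma 8 to $U$ and the sets of negative rows. Fix $\ell$ and a bucket $\beta$ of its partition. Write $\ell=f(u)+g(v)$ with $\min_Zg=0$.

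If $f\ge0$ on $\beta$, then rows and columns of $\beta\times Z$ suffice. Otherwise exactly one $u^*\in\beta$ has $f(u^*)=-\delta<0$. Put $Z^*:=\{v\in Z:(u^*,v)\in A\}$, so that $g\ge\delta$ on $Z^*$. Then
$$\ell=f(u)\mathbf 1[u\ne u^*]+\big(g(v)-\delta\mathbf 1[v\in Z^*]\big)+\delta\big(\mathbf 1[v\in Z^*]-\mathbf 1[u=u^*]\big).$$
The first two terms are generated by rows and columns of $\beta\times Z$. The last bracket is nonnegative on $A\cap(\beta\times Z)$ and depends only on $(\beta,u^*)$. There are $\lesssim|U|$ such pairs, $|U|$ rows, and $\lesssim s|Z|$ columns of buckets. □

We next show that a short list of partitions makes all the relevant functions nearly constant on each part. The proof uses a discrete version of Macbeath regions [15]. Its packing step is related to the sumset arguments of [11, 16].

**Lemma 10.** *Let $t\ge1$ be an integer, $L:=2^t$ and $\lambda:=1+(2L-1)/L^2$. Let $J\subseteq[n]$, $\sigma\in(0,1]$ and $\eta\ge0$ satisfy $64t\,2^{|J|}\eta<\sigma^{4t}$. Suppose that each $\ell\in\mathcal L\subseteq\mathcal F$ has numbers $a_\ell\le b_\ell$ such that $\ell\le b_\ell$ on at least $\sigma2^n$ points of $A$, and $\ell<a_\ell$ on at most $\eta2^n$ points of $A$.*

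*Then there are $\lesssim\sigma^{-2t}$ partitions of $\{0,1\}^J$, each with at most $32\sigma^{-4t}\lambda^{|J|}$ parts, with the following property. For each $\ell\in\mathcal L$ there is one of them on whose parts the contribution of $J$ to $\ell$ varies by at most $4(L-1)(b_\ell-a_\ell)$.*

*Proof.* Put $\rho:=\sigma^{2t}$ and $\Lambda:=\{0,\dots,L-1\}^n$. Identify $\{0,1\}^J$ with the set $W$ of binary vectors supported in $J$.

Each $y\in\Lambda$ is uniquely $\sum_{i=0}^{t-1}2^ix^i$ with *digits* $x^i\in\{0,1\}^n$. The function $\hat\ell(y):=\sum_i2^i\ell(x^i)$ is affine and has the same linear part as $\ell$. Let $A^*$ be the set of points with all digits in $A$. For $z\in\Lambda+\Lambda$, define
$$Q_z:=\Lambda\cap(z-\Lambda),\qquad M_z:=A^*\cap(z-A^*).$$
Let $E_z$ be the set of $y\in Q_z$ such that $y$ or $z-y$ has a digit $x\in A$ with $\ell(x)<a_\ell$. Call $z$ *good for $\ell$* if

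1. $\hat\ell(z/2)\le(L-1)b_\ell$;
2. $|M_z|\ge\rho|Q_z|/4$;
3. $|E_z|\le8t\eta|Q_z|/\rho$;
4. $|Q_z+W|\le4\lambda^{|J|}|Q_z|/\rho$.

Let $z=y+y'$ for independent uniform $y,y'\in\Lambda$. Given $z$, the point $y$ is uniform in $Q_z$. With probability at least $\rho$, all $2t$ digits lie in $A$ and satisfy $\ell\le b_\ell$. In that event condition 1 holds and $y\in M_z$. The probability that $y\in M_z$ while condition 2 fails is at most $\rho/4$.

Next, $\mathbb E(|E_z|/|Q_z|)\le2t\eta$. If the $i$th side of the box $Q_z$ has $L_i$ points, then the value $z_i$ has probability $L_i/L^2$. So $\mathbb E(1+1/L_i)=\lambda$ and $\mathbb E(|Q_z+W|/|Q_z|)=\lambda^{|J|}$. By Markov's inequality, conditions 3 and 4 each fail with probability at most $\rho/4$.

Thus $z$ is good with probability at least $\rho/4$. Some list of $\lceil4n^2/\rho\rceil$ points therefore contains a good point for every $\ell\in\mathcal L$.

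For such a point $z$, call $v,v'\in W$ *linked* if $|(v+M_z)\cap(v'+M_z)|\ge2^{-|J|}|M_z|$. Choose a maximal set of pairwise unlinked representatives, and assign each point of $W$ to a representative linked to it. This partition depends only on $z$. If there are $\pi$ representatives, their translates of $M_z$ cover at least
$$\Big(\pi-\binom\pi22^{-|J|}\Big)|M_z|\ge\frac\pi2|M_z|$$
points of $Q_z+W$. Conditions 2 and 4 give $\pi\le32\rho^{-2}\lambda^{|J|}$.

Conditions 2 and 3 give $2|E_z|<2^{-|J|}|M_z|$. So linked points satisf $v+y=v'+y'$ for some $y,y'\in M_z\setminus E_z$. For $y\in M_z\setminus E_z$, both $\hat\ell(y)$ and $\hat\ell(z-y)$ are at least $(L-1)a_\ell$, and their sum is at most $2(L-1)b_\ell$. Hence $\hat\ell$ varies by at most $2(L-1)(b_\ell-a_\ell)$ on $M_z\setminus E_z$. The same bound holds for $|\ell(v)-\ell(v')|$, and twice this bound holds on each part. □

Given $\varepsilon>0$, call $(x_1,\dots,x_T)\in A^T$ *$\varepsilon$-thin* if, for some $\ell\in\mathcal F$, at most $2^{(1-\varepsilon)n}$ points $y\in A$ satisfy $\ell(y)\le\sum_i\ell(x_i)$.

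**Lemma 11.** *If $T=2j+1$ and $(3/4)^j\le\varepsilon/4$, then at most $T2^{-\varepsilon n/(2T)}2^{nT}$ tuples are $\varepsilon$-thin.*

*Proof.* Write a tuple as $(x,a_1,b_1,\dots,a_j,b_j)$. For $i=1,\dots,j$, make two random moves within $A^T$:

- resample $(a_i,b_i)$ uniformly, keeping $a_i+b_i$ fixed;
- resample $(x,a_i,b_i)$ uniformly, keeping $a_i+b_i$ and $x+a_i$ fixed.

Since $\ell\ge0$ on $A$, round $i$ increases $\ell(x)$ by at most $\ell(a_i)+\ell(b_i)$. So a walk starting from a thin tuple $\omega$ ends with $x$ in a set $W(\omega)$ of size at most $2^{(1-\varepsilon)n}$.

Consider also the *free* walk, which makes the same moves in $(\{0,1\}^n)^T$. Its coordinates evolve independently. In round $i$, a coordinate of $x$ flips with probability $1/4$ if $a_i$ and $b_i$ differ there, and it is unchanged otherwise. If they differ in $h$ rounds, each final value of that coordinate has probability at most $(1+2^{-h})/2$. For a uniform start, $\mathbb E2^{-h}=(3/4)^j$. So the free walk starts at a thin tuple $\omega$ and ends in $W(\omega)$ with probability at most
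$$2^{-\varepsilon n}\big(1+(3/4)^j\big)^n\le2^{-\varepsilon n/2}=:\rho^T.$$

To compare the walks, give each starting tuple in $A^T$ mass $2^{-nT}$. Each move partitions $(\{0,1\}^n)^T$ into blocks, and the first walk resamples within the intersection of a block with $A^T$. This preserves the mass of every tuple.

Hence, at each move, mass at most $\rho$ lies in blocks where $A^T$ has density below $\rho$. A trajectory that avoids all such blocks has at most $\rho^{-2j}$ times its mass under the free walk. The thin tuples therefore have total mass at most $2j\rho+\rho^{-2j}\rho^T=T\rho$. □

### 3.2 Arbitrary forbidden sets

The second case below shares generators among different small caps, as in [14, 19]. Identity (5) is a linear analogue of Berkowitz's complementation trick for slice functions [5].

**Theorem 12.** *There is an absolute constant $c_0>0$ such that every 0/1 polytope in $\mathbb R^n$ has extension complexity $O(2^{(1-c_0)n})$.*

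*Proof.* Let $T=2j+1$, choose $L=2^t$ with $24T\le L<48T$, and put $\varepsilon_1:=1/(100T^2)$. Let $q$ be the least integer with $(5/4)^q\ge16TL$, and put $\varepsilon_0:=50^{-q}\varepsilon_1$. Since $\varepsilon_0\ge T^{-O(1)}$, we can fix $j$ so large that $(3/4)^j\le\varepsilon_0/4$ and $t\le T$.

We may assume that $|A|\ge2^{(1-\varepsilon_0)n}$. For $\ell\in\mathcal F$, let $h_\ell(\varepsilon)$ be the $\lceil2^{(1-\varepsilon)n}\rceil$th smallest value of $\ell$ on $A$, counted with multiplicity.

*Case 1: $h_\ell(\varepsilon)\le\frac54h_\ell(50\varepsilon)$ for some $\varepsilon=50^i\varepsilon_0$ with $0\le i<q$.*

Fix $i$. Apply Lemma 10 with $1$ in place of $t$, with any $J$ of size $\lceil40\varepsilon n\rceil$, and with
$$\sigma=2^{-\varepsilon n},\quad\eta=2^{-50\varepsilon n},\quad a_\ell=h_\ell(50\varepsilon),\quad b_\ell=h_\ell(\varepsilon).$$
On each part $Z$ of its partition, $\ell$ varies by at most $4(b_\ell-a_\ell)\le a_\ell$. If a row $\{u\}\times Z$ meets $A$ and has a negative value, it contains a point of $A$ with $\ell<a_\ell$. So there are at most $\eta2^n$ such rows.

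For each part, apply Lemma 9 to the rows that meet $A$. Summing over parts and partitions, the number of generators is
$$\lesssim\sigma^{-2}\Big(\sigma^{-4}(7/4)^{|J|}2^{n-|J|}+\eta2^{n+|J|}\Big)\lesssim2^{(1-\varepsilon)n},$$
because $(7/8)^{40}<2^{-7}$.

*Case 2: all other $\ell$.*

Here $h_\ell(\varepsilon_0)>16TL\,h_\ell(\varepsilon_1)$. Apply Lemma 10 to both halves of the coordinates, with $\sigma=2^{-\varepsilon_1n}$, $\eta=a_\ell=0$ and $b_\ell=h_\ell(\varepsilon_1)$. We obtain $\lesssim\sigma^{-4t}$ partitions of the cube, each into at most $\pi=O(\sigma^{-8t}\lambda^n)$ product sets, called *cells*. On each cell of its partition, $\ell$ varies by at most $\Delta:=8Lb_\ell$.

Call a cell *near* for $\ell$ if it meets $A$ and the minimum of $\ell$ on it is below $\Delta$. Any $T$ points of $A$ in near cells form an $\varepsilon_0$-thin tuple, since their values sum to at most $2T\Delta<h_\ell(\varepsilon_0)$.

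We first enclose the near cells in one of a few small sets. Fix a partition, give each cell $Z$ weight $|Z\cap A|/2^n$, and give tuples of cells the product weight. Call a $T$-tuple of cells thin if every choice of points of $A$ from its cells is $\varepsilon_0$-thin. For an $i$-tuple $\tau$ of cells, let $w(\tau)$ be the total weight of the $(T-i)$-tuples that complete it to a thin tuple. Put $\theta:=2^{-\varepsilon_0n/(3T^2)}$, and call $\tau$ *light* if $w(\tau)<\theta^{T-i}$.

The empty tuple is light by Lemma 11. A $T$-tuple of near cells is not light, since it has $w=1$. Let $\tau$ be a longest light tuple of near cells, of length $i<T$. Every near cell $Z$ then satisfies $w(\tau,Z)\ge\theta^{T-i-1}$. As $\tau$ is light, the cells satisfying this inequality have total weight below $\theta$. Let $Y$ be the set of points of $A$ in these cells. Thus $|Y|\le\theta2^n$, and each partition yields at most $T\pi^{T-1}$ sets $Y$.

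Apply Lemma 8 to $A$ and all these sets $Y$ together. For each $Y$, fix a corresponding partition of $A$ into buckets.

On a cell where $\ell$ has minimum $a$, define
$$(\phi,\psi):=\begin{cases}(\ell-\Delta,\ 0),&a\ge\Delta,\\(\ell-a,\ \Delta-a),&0\le a<\Delta,\\(0,\ \Delta-\ell),&a<0.\end{cases}$$
Then $\ell=\phi+\Delta-\psi$. Both $\phi$ and $\psi$ are affine and nonnegative on each entire cell, so rows and columns of cells generate them. On $A$, the function $\psi$ is at most $\Delta$ and vanishes outside $Y$.

For $x\in A$, let $(\mathsf Sf)(x)$ be the sum of $f$ over the other points in the bucket of $x$. On $A$ we have
$$\Delta-\psi=\mathsf S\psi+\sum_\beta\Big(\Delta-\sum_{y\in\beta}\psi(y)\Big)\mathbf 1_\beta,\tag{5}$$
where $\beta$ runs over the bucket partition for $Y$. The coefficients are nonnegative because $|\beta\cap Y|\le1$.

The operator $\mathsf S$ is linear, preserves nonnegativity and depends only on $Y$. So it suffices to use the bucket indicators, the row and column indicators of cells, and the images of the latter under $\mathsf S$. Since $\lambda\le2^{3/L}$, their number is
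$$\lesssim\theta2^n+\sigma^{-4t}\pi^T2^{n/2}\lesssim\theta2^n+2^{(12tT\varepsilon_1+3T/L+1/2)n}\le\theta2^n+2^{3n/4}.$$
Adding the two cases and applying Theorem 1 completes the proof. □

### 3.3 A power saving in the number of forbidden vertices

Theorem 12 improves on $O(nk)$ only when $k$ is close to $2^n$. For smaller $k$, we use the structure of the set $Y_\ell:=\{x\in\{0,1\}^n:\ell(x)<0\}\subseteq X$ cut off by $\ell$.

**Lemma 13.** *If $Y_\ell\ne\emptyset$, there is a product probability measure $\mu$ on $\{0,1\}^n$ such that $\mu(x)\ge e^{-4\sqrt n}/(4|Y_\ell|)$ for all $x\in Y_\ell$.*

*Proof.* If $|Y_\ell|\ge2^{n-1}$, take the uniform measure. Otherwise, by continuity, some $\mu\propto e^{-s\ell}$ with $s>0$ has $\mu(Y_\ell)=1/2$.

Under $\mu$, the variable $-\ln\mu(x)$ is a sum of $n$ independent terms. Each has variance of the form $u^2/(4\cosh^2(u/2))\le1$. So $-\ln\mu(x)$ is within $2\sqrt n$ of its mean $h$ with probability at least $3/4$.

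Points with this property have mass at least $1/4$ in $Y_\ell$, which gives $|Y_\ell|\ge e^{h-2\sqrt n}/4$. There is also such a point outside $Y_\ell$. Since $\mu$ is larger on $Y_\ell$ than outside it, $\mu\ge e^{-h-2\sqrt n}$ on $Y_\ell$. Multiply the two bounds. □

**Theorem 14.** *For each $\alpha\in(0,1)$ there is $c(\alpha)>0$ such that, for all sufficiently large $n$ and all $k$ with $2^{\alpha n}\le k<2^n$,*
$$\operatorname{XC}(n,k)\le k^{1-c(\alpha)}.$$

*Proof.* Let $|X|\le k$, and let $H$ be the binary entropy function. Fix $\eta\in(0,\alpha/8)$ with $H(4\eta)\le\alpha/8$, and put $d:=\lfloor\eta n\rfloor$. Fix $0<\kappa\le c_0\eta/16$ such that $t:=\kappa^{-4}$ is an integer, and put $\gamma:=\kappa/t$. Hidden constants and polynomials may now depend on $\alpha$. Since $k<2^n$, it suffices to find $k2^{-\Omega(n)}$ generators.

Write each $\ell\in\mathcal F$ as
$$\ell(x)=\sum_iw_i\mathbf 1[x_i\ne v_i]-b,\qquad w\ge0,\quad v\in\{0,1\}^n.$$
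The functions with $b\le0$ are generated by the $x_i$ and $1-x_i$. We split the others into three cases.

*Case 1: any $d$ of the weights sum to at least $b$.*

Then $\ell\ge b$ at Hamming distance at least $2d$ from $v$. So any two points with $\ell<b$ are at distance less than $4d$. By a union bound, some linear map $G:\mathbb F_2^n\to\mathbb F_2^g$ with $g=\lceil\alpha n/8\rceil+1$ has no nonzero kernel vector of weight below $4d$. Each fiber of $G$ therefore contains at most one point with $\ell<b$.

Let $h$ be least with $4^h\ge2k$. Say that a pair of linear maps $p,q:\mathbb F_2^n\to\mathbb F_2^h$ *separates* $x\in A$ if $(px,qx)\ne(py,qy)$ for all $y\in X$. A random pair does so with probability at least $1/2$. Hence some $n+1$ pairs together separate all of $A$.

Fix one pair and one fiber $K$ of $G$, and let $A'$ be the set of separated points in $A\cap K$. Either $\ell\ge0$ on $K$, or $\ell$ is negative at a unique $y\in K\cap X$. In the latter case,
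$$\ell=\tfrac12\big(\ell-b+2b\mathbf 1[px=py]\big)+\tfrac12\big(\ell-b+2b\mathbf 1[qx=qy]\big)+b\big(1-\mathbf 1[px=py]-\mathbf 1[qx=qy]\big).$$
The first two brackets are nonnegative on all of $K$.

The points of $K$ are the source–sink paths of a layered digraph with $\lesssim2^{g+h}$ arcs. Its $i$th layer records $G$ and $p$ at $(x_1,\dots,x_i,0,\dots,0)$, and the final states belonging to $K$ are joined to the sink. An affine function plus a function of $px$ is a path length in this digraph. If it is nonnegative on $K$, shortest-path potentials make all arc lengths nonnegative without changing path lengths. Thus the arc indicators generate the first bracket, and also every $\ell$ that is nonnegative on $K$. The second bracket is handled in the same way.

For the third bracket, let $W:=\{qx:x\in A',\ px=py\}$. Then $qy\notin W$, and the bracket equals
$$\big(\mathbf 1[qx\in W]-\mathbf 1[px=py]\big)+\mathbf 1[qx\notin W\cup\{qy\}].$$
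The first term is nonnegative on $A'$ and is determined by $py$. The second is a nonnegative function of $qx$. So $2^{h+1}$ generators suffice for this bracket.

Summing over pairs and fibers gives $\lesssim2^{2g+h}\lesssim k^{3/4}$ generators.

*Case 2: some $d$ weights sum to less than $b$, and $|Y_\ell|\le k2^{-2\gamma n}$.*

Let $X_j$ be the union of the $j$-dimensional subcubes contained in $X$, so that $v\in X_d$. Fix $\eta'\in(0,1/2)$ with $H(\eta')\le\gamma\eta/8$, and put $d':=\lfloor\eta'n\rfloor$. The subcube spanned by $v$ and any $x\in Y_\ell$ lies in $Y_\ell$. Hence $x$ belongs to $X_{d'}$ or is within distance $d'$ of $X_d$.

Put each coordinate in $J$ independently with probability $\gamma/2$, and let $\pi$ delete the coordinates in $J$. A point of $X_j$ whose subcube has direction set $I$ lies in a fiber of $\pi$ containing at least $2^{|I\cap J|}$ points of $X_j$. Summing reciprocal fiber sizes gives
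$$\mathbb E|\pi X_j|\le k(1-\gamma/4)^j\le k2^{-\gamma j/4}.$$
Let $U$ be the union of the sets $\pi Y_\ell$ over all $\ell$ in this case. Then
$$\mathbb E|U|\le k2^{-\gamma d'/4}+2^{H(\eta')n}k2^{-\gamma d/4}=k2^{-\Omega(n)}.$$
By Markov's inequality, we can fix $J$ with $|J|\le\gamma n$ and $|U|\le k2^{-\Omega(n)}$.

Lemma 9 handles $U\times\{0,1\}^J$ with $\lesssim|U|+k2^{-\gamma n}$ generators. The rest of the cube is a union of at most $n|U|+1$ subcubes, indexed by the shortest prefixes that do not extend to a point of $U$. Every $\ell$ in this case is nonnegative on these subcubes, so each needs only $O(n)$ generators.

*Case 3: $|Y_\ell|>k2^{-2\gamma n}$.*

Take $\mu$ from Lemma 13, so that $\mu\ge2^{-\gamma n}/|Y_\ell|$ on $Y_\ell$. For a $t$-tuple $\omega$ of cube points, let $\hat\mu_i$ be the empirical distribution of coordinate $i$. Let $\nu_\omega$ be the product measure with marginals $(\hat\mu_i+\kappa)/(1+2\kappa)$. Then
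$$\max_x\frac{\mu(x)}{\nu_\omega(x)}\le\prod_i(1+2\kappa)\Big(1+\frac{|\hat\mu_i(1)-\mu_i(1)|}{\kappa}\Big).$$
If $\omega$ has law $\mu^t$, the factors are independent and $\mathbb E|\hat\mu_i(1)-\mu_i(1)|\le\kappa^2/2$. So the product has expectation at most $2^{4\kappa n}$. If instead $\omega$ is uniform in $Y_\ell^t$, this bound grows by a factor of at most $2^{t\gamma n}=2^{\kappa n}$. Thus at least half of the tuples in $Y_\ell^t$ satisfy
$$\nu_\omega\ge2^{-6\kappa n-1}/k\quad\text{on }Y_\ell.\tag{6}$$
These tuples form at least a fraction $2^{-2\kappa n-1}$ of $X^t$. By random sampling, some list of $\lesssim2^{2\kappa n}$ tuples contains one satisfying (6) for every $\ell$ in this case.

Fix $\omega$ in the list, and consider the functions for which (6) holds. Group the coordinates by the value of $\hat\mu_i(1)$. A *type* is the set of cube points with a prescribed number of ones in each group. There are at most $(n+1)^{t+1}$ types, and $\nu_\omega$ is constant on each.

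By (6), a type with more than $2^{6\kappa n+1}k$ points is disjoint from $Y_\ell$. Its convex hull is defined by the cube bounds and equations, so it needs only $O(n)$ generators.

Let $C$ be any other type. Sum, over the groups, the smaller of the numbers of ones and zeros. If this sum is below $d$, then $|C|\le2^{H(\eta)n}\le\sqrt k$, and point indicators suffice.

Otherwise, $d$ disjoint swaps of a one and a zero within groups give an affine copy of $\{0,1\}^d$ in $C$. The coordinate permutations that preserve the groups act transitively on $C$. Hence some $\lesssim|C|2^{-d}$ images of this copy cover $C$, as a random choice shows. By Theorems 1 and 12, the points of $A$ in one image need $O(2^{(1-c_0)d})$ generators.

The total in this case is $\lesssim2^{2\kappa n}\sqrt k+k2^{8\kappa n-c_0d}=k2^{-\Omega(n)}$. Adding the three cases and applying Theorem 1 proves the result. □

## 4 Concluding remarks

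No single exponent describes the cost of forbidding $k$ vertices. Theorem 7 and the bound of [2] determine $\operatorname{XC}(n,k)$ within a factor $n^{1+o(1)}$ for $k\le n^{(\log n)^{1/60}}$. In the superpolynomial part of this range they give $\operatorname{XC}(n,k)=k^{1+o(1)}$. For $k\ge2^{\alpha n}$ with $\alpha$ fixed, Theorem 14 keeps the exponent bounded away from one.

We have not located the transition. Our lower bound uses only clique inequalities, whose slack matrix has nonnegative rank $n^{O(\log n)}$ [20]. Extending it to all subexponential $k$ would therefore require a different family of inequalities. The exact exponent for exponential $k$ is also open, including whether it equals $1/2$ for arbitrary 0/1 polytopes.
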